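# APPROXIMATE CONTROLLABILITY OF A PARABOLIC EQUATION WITH A MEMORY MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear heat equation whose memory is an integral with respect to a real Borel measure $\mu$ is considered, with a control acting on an open set $\omega$. The question is which measures give approximate controllability at time $T$ for all globally Lipschitz nonlinearities and memory kernels. Let $\tau_0=1$, $\tau_{j+1}=e^{-1/\tau_j}$, and $M(t)=|\mu|((T-t,T))$. Divergence of the series with terms $\sup_{\tau_{j+1}\le t\le\tau_j}\sqrt{t\log^+(1/M(t))}$ is proved to be sufficient. If $\omega$ is not dense and $\mu$ satisfies a regularity condition, which holds for every density whose modulus is monotone near $T$, then divergence is also necessary. In particular, for the density $h$ given by $h(T-t)=\exp(-1/(t(\log^*(1/t))^\gamma))$, where $\log^*$ is the iterated logarithm and $\gamma\ge0$, the property holds if and only if $\gamma\le2$.

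**Mathematics Subject Classification.** 93B05, 35B60, 35K58, 45K05.

**Keywords and phrases.** Parabolic equation with memory, approximate controllability, unique continuation, Carleman estimate.

## 1. Introduction

This paper deals with the control system

$$
\begin{cases}\dfrac{\partial y}{\partial t}-\Delta y+f(x,t,y)+\displaystyle\int_{[0,t]}a(x,t,s,y(x,s))\,d\mu(s)=g+\chi_\omega u&\text{in }Q,\\[1mm] \partial_ny=0\ \text{ on }\Sigma,\qquad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}
$$

where $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, and $\mu$ is a real Borel measure on $[0,T]$. Casas and Yong [6] introduced this model, proved that it is well posed, and derived optimality conditions for a tracking problem. The system is called *approximately controllable* if its final states $y_u(T)$ are dense in $L^2(\Omega)$.

The model separates two aspects of memory. The measure $\mu$ specifies which instants are recorded, and the kernel $a$ specifies how the record acts on the present. This suggests the following question.

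> For which measures $\mu$ is (1.1) approximately controllable whatever the kernel may be?

The answer involves the mass $M(t)=|\mu|((T-t,T))$ and the scale

$$\tau_0=1,\qquad \tau_{j+1}=e^{-1/\tau_j}.$$

For a nondecreasing function $m\ge0$, defined for small $t>0$, and for large $j$, we put

$$
\rho_j(m)=\min\Big\{1,\ \sup_{\tau_{j+1}\le t\le\tau_j}\sqrt{t\log^+\frac1{m(t)}}\Big\},
$$

with $\log^+(1/0)=\infty$. We prove that the condition

$$\sum_j\rho_j(M)=\infty\tag{1.2}$$

implies approximate controllability from every nonempty open set, for all the globally Lipschitz $f$ and $a$ specified in Section 2. We also prove the converse when $\omega$ is not dense and $\mu$ is regular near $T$ in the sense of (4.2) below. In that case, if (1.2) fails, an arbitrarily small continuous linear kernel destroys approximate controllability. The regular class contains every measure that, near $T$, has a density with monotone modulus. It also contains some purely atomic measures.

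For example, (1.2) holds if $M(t)\le e^{-c/t}$ along a sequence $t\to0$, however small $c>0$ is. It fails for the density with $h(T-t)=\exp(-1/(t\log\cdots\log(1/t)))$, for any fixed number of logarithms. The transition takes place at

$$h(T-t)=\exp\Big(-\frac1{t\,(\log^*(1/t))^{2}}\Big),$$

where $\log^*r$ is the number of logarithms needed to bring $r$ down to a value at most $1$.

Most of the controllability theory for heat equations with memory concerns the Lebesgue measure and convolution kernels independent of $x$. Approximate controllability was obtained in [2, 10] for memory acting on the Laplacian, and in [17] for a constant kernel of order zero. Null controllability generally fails; see [9, 10, 17], and [15] for kernels depending on $x$.

For more general kernels, the positive results known to us concern null controllability. They require the kernel to vanish near the final time [12], or to decay like $e^{-C/(T-t)}$ for a suitable $C$ [16]; see also [1]. The survey [5] points out that hypotheses of this kind reflect the Carleman weight used in the proof, and it calls for intrinsic conditions. We have not found in the literature a necessary and sufficient condition on the memory measure, or a unique continuation threshold of the form (1.2).

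Several of our tools are classical. Volterra terms are absorbed by a Carleman weight that is monotone in time, as in the method of Bukhgeim and Klibanov [4]. Oscillating solutions are glued along accumulating layers, in the tradition of Pliś [13], and we use the fundamental solution of Jones [11]. The passage to the semilinear equation follows Fabre, Puel and Zuazua [8], with regularized controls as in [3]. The main new point is that unique continuation advances a distance of order $\rho_j$ at the price of one logarithm in the estimate, and that a matching construction exists.

The plan is the following. Section 2 proves unique continuation for the adjoint equation under a condition weaker than (1.2). Section 3 constructs adjoint states with compact support. The controllability theorems and examples are given in Section 4, and Section 5 contains final comments.

## 2. Analysis of the adjoint equation

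The following hypotheses are in force throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded connected open set with Lipschitz boundary, and $\omega\subset\Omega$ is open and nonempty. Moreover, $y_0\in C(\bar\Omega)$, $g\in L^\infty(0,T;L^2(\Omega))$, and $\mu$ is a real Borel measure on $[0,T]$ with finite total variation $\|\mu\|$.

**(A2)** $f$ is measurable and of class $C^2$ in $y$, with $f(x,t,0)=0$ and $|\partial_yf|\le\Lambda$ for some constant $\Lambda$. The derivative $\partial_y^2f$ is bounded for bounded $y$.

**(A3)** $a$ is measurable and of class $C^2$ in $y$, with $a(x,t,s,0)=0$ and $|\partial_ya|+|\partial^2_ya|\le\Lambda$. The functions $a$, $\partial_ya$, $\partial_y^2a$ are continuous in $s$.

By Theorem 2.2 of [6], each $u\in L^\infty(0,T;L^2(\omega))$ determines a unique weak solution $y_u\in C(\bar Q)$ of (1.1).

We write $Q_\omega=\omega\times(0,T)$ and $P=\partial_t-\Delta$. The Neumann heat semigroup on $L^2(\Omega)$ is denoted by $S(t)$; it is compact for $t>0$. It is convenient to reverse time in the adjoint equation. Thus, let $\lambda$ be the image of $\mu$ under $s\mapsto T-s$, and let $\nu=|\lambda|$. Then $M(t)=\nu((0,t))$.

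Given Borel functions $c$ and $k$ bounded by $\Lambda$, consider

$$
Pz+c(x,t)z+\int_{[0,t]}k(x,t,s)z(x,s)\,d\mu(s)=\chi_\omega u,\qquad\partial_nz=0,\qquad z(0)=0.\tag{2.1}
$$

The *adjoint state* with datum $\phi\in L^2(\Omega)$ is the solution of

$$
\varphi(t)=S(t)\phi+\int_0^tS(t-s)F(s)\,ds+\int_{(0,t]}S(t-s)G(s)\,d\lambda(s),\tag{2.2}
$$

$$
F(x,t)=-c(x,T-t)\varphi(x,t),\qquad G(x,t)=-\int_0^tk(x,T-s,T-t)\varphi(x,s)\,ds.\tag{2.3}
$$

The two integrals in (2.2) are together bounded in $L^2(\Omega)$ by $\Lambda(1+\|\mu\|)\int_0^t\|\varphi(s)\|\,ds$. Picard iteration therefore gives a unique bounded solution, and $\sup_t\|\varphi(t)\|\le C\|\phi\|$. Equation (2.1) is solved in the same way.

**Lemma 2.1.** *For $u\in L^2(Q_\omega)$ and $\phi\in L^2(\Omega)$ we have*

$$(z(T),\phi)=\int_{Q_\omega}u(x,t)\varphi(x,T-t)\,dx\,dt.$$

*Proof.* Put $H=Pz$, so that $z(t)=\int_0^tS(t-s)H(s)\,ds$. By (2.2) and Fubini's theorem,

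$$
\int_0^T(H(T-t),\varphi(t))\,dt=(z(T),\phi)+\int_0^T(z(T-s),F(s))\,ds+\int_{(0,T]}(z(T-s),G(s))\,d\lambda(s).
$$

By (2.3), the last two terms add up to $\int_0^T(H(t)-\chi_\omega u(t),\varphi(T-t))\,dt$. ☐

**Definition 2.2.** The measure $\mu$ is *thin at $T$* if there are intervals $I_i=(b_i-L_i,b_i)\subset(0,T)$, $i\ge1$, with $L_i>0$, such that

$$
b_{i+1}\le e^{-1/L_i}\qquad\text{and}\qquad\sum_i\min\Big\{1,\sqrt{L_i\log^+\frac1{\nu(I_i)}}\Big\}=\infty.\tag{2.4}
$$

**Remark 2.3.** Condition (1.2) implies thinness. Indeed, choose $t_j\in[\tau_{j+1},\tau_j]$ with $\sqrt{t_j\log^+(1/M(t_j))}\ge\rho_j(M)/2$. Then $t_{j+2}\le\tau_{j+2}\le e^{-1/t_j}$. Hence the intervals $(0,t_j)$ satisfy (2.4) when $j$ runs through one of the two parity classes.

**Theorem 2.4.** *Let $\mu$ be thin at $T$. Let $\varphi$ be given by (2.2), where $\phi\in L^2(\Omega)$, $F\in L^2(dx\,dt)$, $G\in L^2(dx\,d\nu)$, and*

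$$
|F(x,t)|\le\Lambda|\varphi(x,t)|,\qquad|G(x,t)|\le\Lambda\int_0^t|\varphi(x,s)|\,ds\tag{2.5}
$$

*almost everywhere for the respective measures. If $\varphi=0$ in $Q_\omega$, then $\varphi=0$ in $Q$ and $\phi=0$.*

Two lemmas are needed. The first is a Carleman estimate of a classical type, compare [14]. We include its proof because the dependence on the parameters matters. Here $H^{2,1}$ is the space of functions with two space derivatives and one time derivative in $L^2$.

**Lemma 2.5.** *There are $\varepsilon_0,\sigma_0,C>0$, depending only on $n$, with the following property. Let $r>0$, $\sigma\ge\sigma_0$, and let $\ell\in W^{2,\infty}(I)$ satisfy $r^2|\ell'|\le\varepsilon_0\sigma^2$ and $r^4|\ell''|\le\varepsilon_0\sigma^3$ on an open interval $I$. Put $\Phi=\sigma r/|x|-\ell(t)$. Then*

$$
\sigma^{3/2}r^{-2}\|e^\Phi w\|_{L^2}+\sigma^{-1/2}\|e^\Phi\partial_tw\|_{L^2}\le C\|e^\Phi Pw\|_{L^2}\tag{2.6}
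$$

*for every $w\in H^{2,1}$ with compact support in $\{r/2<|x|<6r\}\times I$.*

*Proof.* By scaling and density, we may take $r=1$ and $w$ smooth. Put $\psi=1/|x|$ and $W=e^\Phi w$. Then $e^\Phi Pw=P_1W+P_2W$, where

$$
P_1W=-\Delta W-\sigma^2|x|^{-4}W+\ell'W,\qquad P_2W=\partial_tW+2\sigma\nabla\psi\cdot\nabla W+\sigma(\Delta\psi)W.
$$

Integration by parts gives

$$
2(P_1W,P_2W)=\iint4\sigma D^2\psi(\nabla W,\nabla W)+\big(8\sigma^3|x|^{-7}-\sigma\Delta^2\psi-\ell''\big)W^2,
$$

$$
6\sigma(P_1W,|x|^{-3}W)\ge\iint6\sigma|x|^{-3}|\nabla W|^2-\big(6\sigma^3|x|^{-7}+C\sigma+C\sigma|\ell'|\big)W^2.
$$

We have $D^2\psi\ge-|x|^{-3}\mathrm{Id}$. For small $\varepsilon_0$ and large $\sigma$, the sum of the right-hand sides is therefore at least $C^{-1}(\sigma\|\nabla W\|^2+\sigma^3\|W\|^2)$. Since $6\sigma|(P_1W,|x|^{-3}W)|\le\|P_1W\|^2+C\sigma^2\|W\|^2$, we obtain

$$\|P_2W\|^2+\sigma\|\nabla W\|^2+\sigma^3\|W\|^2\le C\|e^\Phi Pw\|^2.$$

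Finally, $|e^\Phi\partial_tw|=|\partial_tW+\ell'W|\le|P_2W|+C\sigma|\nabla W|+C\sigma^2|W|$. This proves (2.6). ☐

The next lemma enlarges a ball on which $\varphi$ is small. In doing so, it turns exponential smallness into polynomial smallness.

**Lemma 2.6.** *There are $D\ge3$ and $b_*,C>0$, depending only on $n,T,\Lambda,\|\mu\|$, with the following property. Let $\varphi$ satisfy (2.2), (2.5), and $\sup_t\|\varphi(t)\|_{L^2(\Omega)}\le1$. Suppose that $r\le1$, $B_{7r}(x_0)\subset\Omega$, and*

$$I=(b-L,b),\qquad0<L\le b\le\min\{b_*,r^4\},\qquad b+r^2<T'\le T.$$

*If $\nu(I)$ and $\|\varphi\|_{L^2(B_r(x_0)\times(0,T'))}$ are both at most $e^{-Dr^2/L}$, then*

$$\|\varphi\|_{L^2(B_{2r}(x_0)\times(0,T'-r^2))}\le Cr^{-2}b^{1/40}.$$

*Proof.* We take $x_0=0$. All cut-off functions have values in $[0,1]$ and satisfy the derivative bounds dictated by their scales.

*Step 1: smallness at one instant.* Put $\sigma=Dr^2/(3L)$, so that $\sigma\ge L^{-1/2}$. For $t\in I$ let

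$$v(t)=\varphi(t)-\int_{(b-L,t]}S(t-s)G(s)\,d\lambda(s).$$

Then $\|v(t)-\varphi(t)\|_{L^2(\Omega)}\le Ce^{-3\sigma}$. Moreover, $Pv=F$ in $\Omega\times I$, and hence $v\in H^{2,1}_{\rm loc}$ there.

Let $\bar t$ be the midpoint of $I$. Choose $\eta(x)$ supported in $\{r/2<|x|<6r\}$ and equal to $1$ for $3r/4\le|x|\le5r$. Choose $\theta(t)$ supported in $\{|t-\bar t|<L/3\}$ and equal to $1$ for $|t-\bar t|\le L/4$. The function $\ell=32\sigma(t-\bar t)^2/L^2$ satisfies

$$r^2|\ell'|\le96\sigma^2/D,\qquad r^4|\ell''|\le576\sigma^3/D^2\quad\text{on }I.$$

We fix $D$ so large that Lemma 2.5 applies, and use it for $w=\eta\theta v$. We have

$$Pw=\eta\theta F+\eta\theta'v-\theta[\Delta,\eta]v.$$

On the support of $w$ we have $\Phi\le2\sigma$. In addition, $\Phi\le0$ where $\theta'\ne0$, and $\Phi\le\sigma/5$ where $|x|\ge5r$.

The first term of $Pw$ is bounded by $\Lambda|w|+\Lambda|v-\varphi|$, and $\Lambda|w|$ is absorbed if $b_*$ is small. By Caccioppoli's inequality, the $L^2$ norm of $\theta[\Delta,\eta]v$ is at most $CL^{-1}e^{-3\sigma}$ on $\{|x|\le3r/4\}$ and at most $CL^{-1}$ on $\{|x|\ge5r\}$. It follows that $\|e^\Phi w\|\le CL^{-1}e^{\sigma/5}$.

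For $r\le|x|\le4r$ and $|t-\bar t|\le L/40$ we have $\Phi\ge\sigma/5+3\sigma/100$. Using also the hypothesis on $B_r$, we find $t_0\in I$ such that

$$\|\varphi(t_0)\|_{L^2(B_{4r})}\le CL^{-3/2}e^{-3\sigma/100}\le Cb.\tag{2.7}$$

*Step 2: smallness at later times.* Put $\Psi(t)=\int_{t_0}^t\varphi(s)\,ds$ for $t>t_0$, and $\Psi=0$ otherwise. Equation (2.2) gives

$$P\Psi=\varphi(t_0)+\int_{t_0}^tF\,ds+\int_{(t_0,t]}G\,d\lambda\qquad(t>t_0).$$

In particular, $\|\Delta\Psi(t)\|_{L^2(\Omega)}\le C$ and $\Psi\in H^{2,1}_{\rm loc}(Q)$. By (2.5) and (2.7),

$$
|P\Psi|\le p(x)+C\int_{t_0}^t|\varphi|\,ds,\qquad p=|\varphi(t_0)|+C\int_0^{t_0}|\varphi|\,ds,\qquad\|p\|_{L^2(B_{4r})}\le Cb.\tag{2.8}
$$

For $t<T'$ the hypothesis yields $\|\Psi(t)\|_{L^2(B_r)}\le Cb^2$. The inequality

$$
\|\nabla\Psi\|^2_{L^2(B_{3r/4})}\le C\|\Psi\|_{L^2(B_r)}\big(r^{-2}\|\Psi\|_{L^2(B_r)}+\|\Delta\Psi\|_{L^2(B_r)}\big)
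$$

then gives $\|\nabla\Psi(t)\|_{L^2(B_{3r/4})}\le Cb/r$. In the same way, $\|\nabla\Psi(t)\|_{L^2(B_{4r})}\le C/r$.

We now make new choices of $\eta,\theta,\sigma,\ell$. Let $\eta$ be supported in $\{r/2<|x|<4r\}$ and equal to $1$ for $3r/4\le|x|\le3r$. Let $\theta$ be nonincreasing, equal to $1$ for $t\le T'-r^2/2$ and to $0$ for $t\ge T'-r^2/4$. Put

$$
\sigma=\frac13\log\frac1b,\qquad\ell(t)=\sigma\Big(\frac t{12T}+\frac{8(t-T'+r^2)_+^2}{r^4}\Big).
$$

For small $b_*$, Lemma 2.5 applies to $w=\eta\theta\Psi$ on $(0,T')$. On the support of $w$, again $\Phi\le2\sigma$, and $\Phi\le0$ where $\theta'\ne0$. Now $\Phi\le\sigma/3$ for $|x|\ge3r$.

Let $X=\|e^\Phi\eta\theta\varphi\|_{L^2(\Omega\times(t_0,T'))}$. Since $\ell'\ge\sigma/(12T)$ and $\theta$ is nonincreasing, Young's convolution inequality gives

$$\Big\|e^\Phi\eta\theta\int_{t_0}^t|\varphi|\,ds\Big\|_{L^2(\Omega\times(t_0,T'))}\le\frac{12T}\sigma X.$$

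The time derivative term of (2.6), together with (2.8) and the bounds for $\Psi$, yields

$$\sigma^{-1/2}X\le C\sigma^{-1}X+Cr^{-2}\big(be^{2\sigma}+e^{\sigma/3}\big).$$

Thus $X\le Cr^{-2}\sigma^{1/2}e^{\sigma/3}$ if $b_*$ is small. On $(B_{2r}\setminus B_r)\times(t_0,T'-r^2)$ we have $\Phi\ge5\sigma/12$. The norm of $\varphi$ on this set is therefore at most

$$Cr^{-2}\sigma^{1/2}e^{-\sigma/12}\le Cr^{-2}b^{1/40}.$$

The sets $B_r\times(0,T')$ and $\Omega\times(0,t_0)$ contribute at most $Cb^{1/2}$. ☐

*Proof of Theorem 2.4.* We normalize so that $\sup_t\|\varphi(t)\|\le1$. Suppose that $\varphi=0$ in $B_{R_0}\times(0,T)$, and let $B_R$ be a larger concentric ball with closure in $\Omega$. We show that $\varphi=0$ in $B_R\times(0,T)$.

Let $p_i$ be the terms of the series in (2.4). We discard the indices with $p_i<i^{-2}$, without renumbering. The remaining series still diverges. Fix $\varepsilon>0$ so small that

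$$D\varepsilon^2\le1/50,\qquad\varepsilon<R_0,\qquad B_{R+7\varepsilon}\subset\Omega,\qquad2R\varepsilon<T/2,$$

and put $r_i=\varepsilon p_i$. Then $\nu(I_i)\le e^{-Dr_i^2/L_i}$.

Since $b_{i+1}\le e^{-1/b_i}$, the sequence $b_i$ decreases and $b_i\le\tau_{i-2}$. In particular, for large retained $i$ it is smaller than any fixed power of $r_i$.

Let $R_0\le R'\le R+\varepsilon$ and $T/2\le T'\le T$. The ball $B_{R'+r_i/2}$ is covered by at most $Cr_i^{-n}$ balls $B_{2r_i}(x_0)$ with $B_{r_i}(x_0)\subset B_{R'}$. Hence Lemma 2.6 gives, for all large retained $i$,

$$
\|\varphi\|_{L^2(B_{R'}\times(0,T'))}\le e^{-1/(50L_i)}\quad\Longrightarrow\quad\|\varphi\|_{L^2(B_{R'+r_i/2}\times(0,T'-r_i^2))}\le b_i^{1/50}.\tag{2.9}
$$

If $i'<i$, then $b_i^{1/50}\le e^{-1/(50L_{i'})}$ by (2.4). Therefore (2.9) can be iterated along *decreasing* indices.

Choose retained indices $i_1<\dots<i_N$, with $i_1$ arbitrarily large, such that

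$$2(R-R_0)\le\sum_lr_{i_l}<2(R-R_0)+\varepsilon.$$

Then $\sum_lr_{i_l}^2\le2R\varepsilon$. Starting from $R'=R_0$ and $T'=T$, we apply (2.9) with $i_N,\dots,i_1$ and obtain

$$\|\varphi\|_{L^2(B_R\times(0,T-2R\varepsilon))}\le b_{i_1}^{1/50}.$$

Letting $i_1\to\infty$ and then $\varepsilon\to0$ proves the claim. Since $\Omega$ is connected, $\varphi=0$ almost everywhere in $Q$. Finally, (2.2) shows that $\varphi(t)\to\phi$ as $t\downarrow0$, so $\phi=0$. ☐

## 3. Adjoint states with compact support

We turn to measures with enough mass near the final time for unique continuation to fail.

**Definition 3.1.** The measure $\mu$ is *thick at $T$* if there are $q\ge1$, $0<\delta<\min\{1,T/2\}$, and a nondecreasing function $m:(0,\delta)\to(0,1]$ such that $\sum_j\rho_j(m)<\infty$ and

$$\nu(I)\ge m(t)|I|^q\quad\text{for all }t\in(0,\delta)\text{ and all open intervals }I\subset(t,2t).\tag{3.1}$$

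**Theorem 3.2.** *Let $\mu$ be thick at $T$, let $B\subset\Omega$ be a ball, and let $\varepsilon>0$. There exist $k\in C(\bar\Omega\times[0,T]^2)$ with $|k|\le\varepsilon$, and $\phi\in C_c^\infty(B)\setminus\{0\}$, such that the solution of (2.2)–(2.3) with $c=0$ vanishes almost everywhere in $(\Omega\setminus B)\times(0,T)$.*

The datum $\phi$ will be a sum of wave packets on concentric shells. The heat flow of each packet is cut off inside the next packet, whose memory compensates for most of the error. What remains of the error is passed on to the following shell.

We first record some estimates for the fundamental solution of Jones [11].

**Lemma 3.3.** *For every $j\ge1$ there is a fundamental solution $E_j$ of $P$, smooth away from the origin, which equals the heat kernel for $t\le j^{-2}$ and vanishes for $t<0$ and for $t\ge2j^{-2}$. With $A_j=e^{Cj^4}$ and $C=C(n)$, it satisfies*

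$$\int_{|x|\le1}|E_j(x,t)|\,dx\le A_j,\tag{3.2}$$

*and, for $j^{-2}\le|x|\le1$,*

$$|E_j(x,t)|+|\nabla E_j(x,t)|\le A_je^{-|x|^2/(8t)}\quad(t>0),\tag{3.3}$$

$$|\partial_x^\alpha E_j(x,t)|\le A_j(Cj^2|\alpha|)^{|\alpha|}\quad(t\in\mathbb R).\tag{3.4}$$

*Proof.* Let $\vartheta$ be a Gevrey function of order $3/2$, equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. Put

$$\gamma(t)=\frac{\vartheta(t)}{\sqrt{4\pi t}},\qquad E(x,t)=\sum_{i\ge0}\gamma^{(i)}(t)\frac{x^{2i}}{(2i)!}\qquad(x\in\mathbb R,\ t>0).$$

For $t\le1$ this is the Taylor series of the one-dimensional heat kernel. For $t\ge1/2$ we have $|\gamma^{(i)}|\le C^{i+1}i!^{3/2}$. There the series may be differentiated term by term, $E$ solves the heat equation, and $|E|+|\partial_xE|\le Ce^{Cx^4}$.

Define $E_j(x,t)=j^n\prod_{l=1}^nE(jx_l,j^2t)$ for $t>0$. Then (3.2) and (3.3) follow from the Gaussian formula when $t\le j^{-2}$, and from the last bound when $t\ge j^{-2}$.

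In the same way, $|E_j|\le A_j$ on $\{j^{-2}/2\le|x|\le2\}\times\mathbb R$. To obtain (3.4), apply the interior gradient estimate for the heat equation $|\alpha|$ times, shrinking the annulus by $j^{-2}/(2|\alpha|)$ each time. ☐

The second lemma replaces a source with respect to $dt$ by a source with respect to $d\lambda$ that has the same first moments. It needs no sign condition on $\lambda$.

**Lemma 3.4.** *Let $I\subset(0,T)$ be an open interval with $|I|\le1$, and let $N\ge1$ be an integer. Suppose that every open subinterval of length $|I|/(4N^2)$ has $\nu$-measure at least $m_0>0$. Then there is a linear map $e\mapsto\tilde e$ from $C(\bar I)$ to $C_c(I)$ such that $\|\tilde e\|_\infty\le8N^2m_0^{-1}\|e\|_\infty$ and*

$$\int_Ip\,\tilde e\,d\lambda=\int_Ip\,e\,dt\quad\text{for every polynomial }p\text{ of degree less than }N.$$

*Proof.* For such polynomials, Markov's inequality gives $\|p'\|_\infty\le2N^2|I|^{-1}\|p\|_\infty$; see [7, Chap. 4]. Hence $|p|\ge\|p\|_\infty/2$ on a subinterval of length $|I|/(4N^2)$, and so $\|p\|_\infty\le2m_0^{-1}\|p\|_{L^1(I,\nu)}$.

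Write $p=\sum_{i<N}c_i(p)p_i$, where the $p_i$ are the Legendre polynomials of $I$ with $\|p_i\|_\infty=1$. Then

$$|c_i(p)|\le2N\|p\|_\infty\le4Nm_0^{-1}\|p\|_{L^1(I,\nu)}.$$

The functionals $p\mapsto\int_Ip\,\psi\,d\lambda$, with $\psi\in C_c(I)$ and $|\psi|\le1$, form a convex set whose support function is the norm $\|p\|_{L^1(I,\nu)}$. The dimension is finite, so this set contains the open dual unit ball. Consequently, $c_i(p)=\int_Ip\,\psi_i\,d\lambda$ for some $\psi_i\in C_c(I)$ with $|\psi_i|\le8N/m_0$. It remains to take $\tilde e=\sum_{i<N}\big(\int_Ie\,p_i\,dt\big)\psi_i$. ☐

*Proof of Theorem 3.2.* We may assume that $B=B_R(0)$ with $R\le1/2$. We work with indices $j\ge j_0$, where $j_0$ is large. Constants denoted by $C$ are independent of $j$ and $j_0$.

*Step 1: scales and packets.* Put

$$
N_j=\lceil\tau_j^{-2}\rceil,\qquad\xi_j=N_j^3,\qquad\varepsilon_j=\tau_j^{\,j},\qquad r_j=j^{-2}+8\big(\rho_j(m)+\rho_{j+1}(m)\big).
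$$

For every fixed $C$ and all large $j$, the definition of $\tau_j$ gives

$$e^{Cj^4}\le\tau_j^{-1},\qquad\tau_j^{-Cj}\le e^{N_{j-1}/C},\qquad\tau_{j+1}\le\tau_j^{Cj}.\tag{3.5}$$

Define

$$R_{j_0}=R/2,\quad R_{j+1}=R_j+3r_j,\qquad T_{j_0}=0,\quad T_{j+1}=T_j+3j^{-2}.$$

Since $\sum r_j<\infty$, we can arrange that $R_j+j^{-2}\le3R/4$ and $T_j<\delta$ for all $j\ge j_0$. We also arrange that $\tau_j<\delta$ and $\rho_j(m)<1$ for $j\ge j_0-1$. Consider the shells

$$V_j=\{\,||x|-R_j|\le\xi_j^{-1}\}\ \subset\ U_j=\{\,||x|-R_j|\le j^{-2}\}.$$

The distance from $U_j$ to $U_{j+1}$ is at least $r_j$.

Let $0\le\eta_j\le1$ be a smooth radial function, equal to $1$ for $|x|\le R_{j+1}-\xi_{j+1}^{-1}$ and to $0$ for $|x|\ge R_{j+1}+\xi_{j+1}^{-1}$. We choose it with $|\nabla\eta_j|+|\Delta\eta_j|\le C\xi_{j+1}^2$.

Fix a function $0\le\zeta\le1$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$, with $|\zeta^{(i)}|\le C^{i+1}i!^2$. Set

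$$
\phi_j(x)=\varepsilon_j\,\zeta\big(j^2(|x|-R_j)\big)\cos\big(\xi_j(|x|-R_j)\big),\qquad\phi=\sum_{j\ge j_0}\phi_j.
$$

Then $\phi_j$ is supported in $U_j$, $\phi_j\ge\varepsilon_j/2$ on $V_j$, and $|\partial^\alpha\phi_j|\le C_\alpha\varepsilon_j\xi_j^{|\alpha|}$. Hence $\phi\in C_c^\infty(B)\setminus\{0\}$.

Starting from $e_{j_0}=0$, we shall construct continuous functions $e_j$, supported in $V_j\times[0,T_j]$, such that

$$|e_j(x,t)|\le\exp\Big(-\frac{N_{j-1}}3-\frac{r_{j-1}^2}{16t}\Big)\qquad(t>0).\tag{3.6}$$

Steps 2 and 3 lead from $e_j$ to $e_{j+1}$.

*Step 2: passage to the measure $\lambda$.* Let $t_i=\tau_{j+1}(1+N_j^{-2})^i$ for $i\ge0$. Whenever $t_i<T_j$, apply Lemma 3.4 to $e_j(x,\cdot)$ on $(t_i,t_{i+1})$, with

$$N=N_j,\qquad m_0=m(t_i)\big(t_i/(4N_j^4)\big)^q.$$

This is allowed by (3.1). Extending the result by zero, we obtain a continuous function $\tilde e_j$ supported in $V_j\times[\tau_{j+1},T_j+N_j^{-2}]$. For $t\in(t_i,t_{i+1})$, estimate (3.6) gives

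$$
\frac{|\tilde e_j(x,t)|}t\le CN_j^{4q+2}e^{-N_{j-1}/3}\cdot\frac{e^{-r_{j-1}^2/(64t_i)}}{t_i^{q+1}}\cdot\frac{e^{-r_{j-1}^2/(64t_i)}}{m(t_i)}.
$$

The first fraction on the right is at most $Cj^{4q+4}$. If $t_i\le\tau_{j-1}$, the second fraction is at most $1$, because $t_i\ge\tau_{j+1}$ and $r_{j-1}\ge8\max\{\rho_{j-1}(m),\rho_j(m)\}$. If $t_i>\tau_{j-1}$, it is at most $1/m(\tau_{j-1})\le1/\tau_j$. By (3.5), we conclude that

$$|\tilde e_j(x,t)|\le t\,e^{-N_{j-1}/4}.\tag{3.7}$$

For $t>0$ define

$$
w_j(x,t)=\int_{(0,t)}\int_{V_j}E_j(x-x',t-s)\,\big[e_j(x',s)\,dx'\,ds-\tilde e_j(x',s)\,dx'\,d\lambda(s)\big],
$$

$$v_j(\cdot,t)=E_j(\cdot,t)*\phi_j+w_j(\cdot,t),$$

and put $v_j=0$ for $t\le0$. The function $v_j$ is continuous in $x$, is smooth outside $U_j\times\mathbb R$, and vanishes for $t\ge T_{j+1}$. In the sense of distributions,

$$Pv_j=\phi_j\otimes\delta_0+e_j-\tilde e_j\lambda.\tag{3.8}$$

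The right-hand side has total variation at most $1$. From (3.2) and (3.5)–(3.7) we get

$$|w_j|\le CA_je^{-N_{j-1}/4}\le\varepsilon_j/16,\qquad|v_j|\le2A_j\varepsilon_j\le\tau_j\qquad\text{for }x\in B.\tag{3.9}$$

*Step 3: the error on the next shell.* We claim that

$$|v_j|+|\nabla v_j|\le e^{-N_j}\quad\text{on }V_{j+1}\times\mathbb R.\tag{3.10}$$

Fix $(x,t)$ in this set and write $N=N_j$. Let $H(x',s)$ denote $E_j(x-x',t-s)$ or one of its first derivatives in $x$. For $x'\in U_j$ we have $r_j\le|x-x'|\le1$. Thus $H$ is smooth in $s\in\mathbb R$, and (3.4) applies. We integrate $H$ against the right-hand side of (3.8) and distinguish three contributions.

(i) For $\phi_j$ we use polar coordinates $x'=\varrho\theta$. By Leibniz's formula, the $N$-th derivative of

$$\varrho\mapsto\zeta(j^2(\varrho-R_j))\,\varrho^{n-1}H(\varrho\theta,0)$$

is bounded by $A_j(Cj^2N^2)^{N+1}$. Integrating by parts $N$ times against the cosine, we bound this contribution by $A_j(Cj^2N^2)^{N+1}N^{-3N}\le e^{-2N}$.

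(ii) For $0<s\le\tau_{j+1}$ we have $\tilde e_j=0$. By (3.6), these times contribute at most $Cj^2A_j\exp(-r_{j-1}^2/(16\tau_{j+1}))\le e^{-2N}$.

(iii) On each interval $(t_i,t_{i+1})$, Lemma 3.4 allows us to subtract from $H$ its Taylor polynomial in $s$ of degree $N-1$. The interval has length at most $N^{-2}$, and $\partial_s^NH=(-\Delta_{x'})^NH$. The remainder is therefore at most

$$A_j(Cj^2N)^{2N+1}\frac{N^{-2N}}{N!}\le e^{-2N}.$$

Since the source has total variation at most $1$, all these intervals together contribute at most $e^{-2N}$.

This proves (3.10). On the same set, (3.3) gives $|v_j|+|\nabla v_j|\le A_je^{-r_j^2/(8t)}$ for $t>0$. Now put

$$e_{j+1}=2\nabla\eta_j\cdot\nabla v_j+v_j\Delta\eta_j.$$

This function is smooth and supported in $V_{j+1}\times[0,T_{j+1}]$. The geometric mean of the two bounds yields

$$|e_{j+1}|\le C\xi_{j+1}^2A_j^{1/2}e^{-N_j/2}e^{-r_j^2/(16t)}.$$

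By (3.5), this implies (3.6) for $j+1$, and the induction is complete.

*Step 4: the adjoint state and the kernel.* By (3.9), the series

$$\varphi=\sum_{j\ge j_0}\eta_jv_j$$

converges uniformly. Its sum vanishes for $|x|>3R/4$. Since $\eta_j=1$ near $U_j$, we have

$$P(\eta_jv_j)=\phi_j\otimes\delta_0+e_j-e_{j+1}-\tilde e_j\lambda.$$

The terms $e_j$ telescope and tend uniformly to zero. Hence

$$P\varphi=\phi\otimes\delta_0+G\lambda,\qquad G=-\sum_j\tilde e_j.\tag{3.11}$$

It remains to write $G$ as a memory term. Let $x\in V_j$ and $0<t\le\xi_j^{-3}$. Then $\eta_i(x)=0$ for $i\le j-2$, and $\eta_j(x)=1$. We also have

$$
|E_j(\cdot,t)*\phi_j-\phi_j|\le t\|\Delta\phi_j\|_\infty\le\frac{C\varepsilon_j}{\xi_j},\qquad|v_{j-1}|\le e^{-N_{j-1}},\qquad\sum_{i>j}|v_i|\le2\tau_{j+1},
$$

where $v_{j_0-1}=0$. Each of these three quantities, like $|w_j|$, is at most $\varepsilon_j/16$. Thus $\varphi(x,t)\ge\varepsilon_j/4$. With $\beta_j(s)=(1-\xi_j^3s)_+$, it follows that

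$$
d_j(x,t):=\int_0^t\beta_j(s)\varphi(x,s)\,ds\ge\frac{\varepsilon_jt}{8\xi_j^3}\qquad(x\in V_j,\ 0<t\le1).
$$

Define

$$k(x,T-s,T-t)=\sum_{j\ge j_0}\frac{\tilde e_j(x,t)}{d_j(x,t)}\,\beta_j(s),$$

where each quotient is zero outside the support of $\tilde e_j$. The $j$-th term is continuous. By (3.5) and (3.7), it is bounded by $8\xi_j^3\varepsilon_j^{-1}e^{-N_{j-1}/4}\le\tau_j$. Therefore $k$ is continuous, and $|k|\le\varepsilon$ for large $j_0$. By construction, $G$ satisfies (2.3).

Finally, $\varphi$ has compact spatial support in $\Omega$, so we may test (3.11) with each Neumann eigenfunction. Solving the resulting scalar equations gives (2.2), with $F=0$, for almost every $t$. Thus $\varphi$ coincides almost everywhere with the adjoint state. ☐

## 4. Approximate controllability problem

We now return to the state equation (1.1).

**Theorem 4.1.** *Assume (A1)–(A3). If $\mu$ is thin at $T$, in particular if (1.2) holds, then $\{y_u(T):u\in L^\infty(0,T;L^2(\omega))\}$ is dense in $L^2(\Omega)$.*

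*Proof.* Fix a target $y_1\in L^2(\Omega)$ and let $Y=C([0,T];L^2(\Omega))$. For $v\in Y$ put

$$
c_v=\int_0^1\partial_yf(x,t,\theta v(x,t))\,d\theta,\qquad k_v=\int_0^1\partial_ya(x,t,s,\theta v(x,s))\,d\theta.
$$

With these coefficients, let $\mathcal T_v:L^2(Q_\omega)\to L^2(\Omega)$ be the map $u\mapsto z(T)$ of (2.1). Let $\bar y_v$ solve the same linear equation with right-hand side $g$ and initial datum $y_0$. For $\kappa>0$ define

$$
\phi_v=\kappa(\kappa+\mathcal T_v\mathcal T_v^*)^{-1}\big(y_1-\bar y_v(T)\big),\qquad u_v=\kappa^{-1}\mathcal T_v^*\phi_v,\qquad\mathcal N(v)=\bar y_v+z_v,
$$

where $z_v$ solves (2.1) with control $u_v$. Lemma 2.1 identifies $\mathcal T_v^*\phi_v$ with the restriction of an adjoint state, so $u_v\in L^\infty(0,T;L^2(\omega))$. Moreover,

$$
\mathcal N(v)(T)=y_1-\phi_v,\qquad\|\phi_v\|^2+\kappa^{-1}\|\mathcal T_v^*\phi_v\|^2=(y_1-\bar y_v(T),\phi_v).\tag{4.1}
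$$

The map $H\mapsto\int_0^tS(t-s)H(s)\,ds$ is compact from $L^2(Q)$ to $Y$. By Gronwall's inequality and the bounds $|c_v|,|k_v|\le\Lambda$, the set $\{\bar y_v:v\in Y\}$ is therefore relatively compact in $Y$. For fixed $\kappa$, so is $\mathcal N(Y)$.

If $v_i\to v$ in $Y$, the coefficients converge boundedly and in measure, with respect to $dx\,dt$ and $dx\,dt\,d|\mu|$ respectively. Dominated convergence and Gronwall's inequality show that the solutions of the linear and adjoint equations converge for fixed data. Hence $\mathcal T_{v_i}$, $\mathcal T_{v_i}^*$, and the uniformly bounded inverses above converge strongly. It follows that $\mathcal N$ is continuous.

Schauder's theorem gives a fixed point $v_\kappa$, which solves (1.1) with control $u_{v_\kappa}$. Write $\phi_\kappa=\phi_{v_\kappa}$, and let $\varphi_\kappa,F_\kappa,G_\kappa$ be given by (2.2)–(2.3). By (4.1), the family $\phi_\kappa$ is bounded and $\|\varphi_\kappa\|_{L^2(Q_\omega)}\le C\sqrt\kappa$. Along a sequence $\kappa\to0$, we have

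$$(\phi_\kappa,F_\kappa,G_\kappa)\rightharpoonup(\phi,F,G)\quad\text{in }L^2(\Omega)\times L^2(dx\,dt)\times L^2(dx\,d\nu).$$

If $t>0$ is not an atom of $\nu$, the right-hand side of (2.2) is a compact linear operator of this triple. Indeed, the integrals over $(0,t-\varepsilon]$ factor through $S(\varepsilon)$, and the remaining parts tend to zero in operator norm as $\varepsilon\to0$.

By dominated convergence, $\varphi_\kappa\to\varphi$ in $L^2(Q)$, where $\varphi$ is given by (2.2) for the limit triple. The inequalities (2.5) pass to the limit, and $\varphi=0$ in $Q_\omega$. Theorem 2.4 gives $\phi=0$.

Since the vectors $\bar y_{v_\kappa}(T)$ lie in a compact set, (4.1) now implies $\|\phi_\kappa\|\to0$. That is, $v_\kappa(T)\to y_1$. ☐

**Theorem 4.2.** *Assume (A1). Suppose that $\mu$ is thick at $T$ and that $\omega$ is not dense in $\Omega$. For every $\varepsilon>0$ there is a continuous $k$ with $|k|\le\varepsilon$ such that, for $f=0$ and $a=k(x,t,s)y$, all final states of (1.1) lie in one closed affine hyperplane of $L^2(\Omega)$.*

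*Proof.* Apply Theorem 3.2 with a ball $B\subset\Omega\setminus\bar\omega$. The difference between $y_u$ and the uncontrolled state solves (2.1). By Lemma 2.1, the number $(y_u(T),\phi)$ does not depend on $u$. ☐

We call $\mu$ *regular near $T$* if there is $q\ge1$ such that

$$\nu(I)\ge\big(|I|\,M(t)\big)^q\quad\text{for all small }t>0\text{ and all open intervals }I\subset(t,2t).\tag{4.2}$$

This condition limits the holes of the measure, but it places no restriction on how fast $M$ decays. For such measures, the two theorems are complementary.

**Theorem 4.3.** *Assume (A1), with $\omega$ not dense in $\Omega$ and $\mu$ regular near $T$. The following statements are equivalent.*

1. *Equation (1.1) is approximately controllable for all $f$ and $a$ satisfying (A2)–(A3).*
2. *There is $\varepsilon>0$ such that (1.1) is approximately controllable for $f=0$ and every $a=k(x,t,s)y$ with $k$ continuous and $|k|\le\varepsilon$.*
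3. *$\sum_j\rho_j(M)=\infty$.*

*The regularity assumption holds whenever $d\mu=h\,ds$ on some interval $(T-\delta,T)$ and $|h|$ is monotone there.*

*Proof.* Theorem 4.1 shows that 3 implies 1, and clearly 1 implies 2.

Suppose that 3 fails. Then $0<M(t)\le1$ for small $t$. The function $m=M^q$ satisfies $\rho_j(m)\le\sqrt q\,\rho_j(M)$, and (4.2) is exactly (3.1). So $\mu$ is thick, and 2 fails by Theorem 4.2.

For the last assertion, put $h_*(t)=|h(T-t)|$. If $h_*$ is nondecreasing, then $\nu(I)\ge|I|h_*(t)\ge|I|M(t)$ for small $t$. If $h_*$ is nonincreasing and not identically zero, it has a positive lower bound near $0$, while $M(t)\to0$. In both cases (4.2) holds with $q=1$. ☐

**Corollary 4.4.** *Assume (A1), with $\omega$ not dense in $\Omega$. Let $\gamma\ge0$, and suppose that near $T$ the measure $\mu$ has the density $h$ given by*

$$h(T-t)=h_*(t)=\exp\Big(-\frac1{t\,(\log^*(1/t))^\gamma}\Big).$$

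*Then (1.1) is approximately controllable for all $f$ and $a$ satisfying (A2)–(A3) if and only if $\gamma\le2$.*

*Proof.* We have $\log^*(1/t)=j+1$ for $\tau_{j+1}\le t<\tau_j$. For small $t$ and $0<t'\le t$,

$$t'(\log^*(1/t'))^\gamma\le2t(\log^*(1/t))^\gamma.$$

This is immediate if the two values of $\log^*$ differ by at most one. Otherwise it follows from $\tau_i(i+1)^\gamma\le\tau_{i-1}$ for large $i$. Hence $h_*(t')\le h_*(t)^{1/2}$. Since also $h_*\ge h_*(t)^2$ on $(t/2,t)$, we obtain

$$\tfrac t2\,h_*(t)^2\le M(t)\le h_*(t)^{1/2}.$$

The upper bound and the monotonicity of $M$ give $h_*\ge M(t)^2$ on $(t,2t)$, so (4.2) holds with $q=2$. The two bounds also show that $\rho_j(M)$ is comparable to $j^{-\gamma/2}$. The result follows from Theorem 4.3. ☐

**Remark 4.5.** Purely discrete memories occur on both sides.

If the support of $\mu$ contains no interval $(T-\delta,T)$, there are $\nu$-null intervals arbitrarily close to $0$, and so $\mu$ is thin. Theorem 4.1 therefore covers every measure $\sum_ic_i\delta_{t_i}$ with increasing $t_i$ and $\sum_i|c_i|<\infty$. These are the discrete memories described in [6].

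On the other hand, the measure

$$\mu=\sum_{l\ge1}4^{-l}\sum_{0<i<2^l}\delta_{iT2^{-l}}$$

satisfies $\nu(I)\ge C^{-1}|I|^2$ for all open intervals $I\subset(0,T)$. It is regular and thick, so Theorem 4.2 applies to it.

## 5. Concluding remarks

For measures that are regular near $T$ and open control sets that are not dense, the series (1.2) decides whether approximate controllability holds for all admissible kernels. We close with some comments on the scope of this result.

– The regularity assumption cannot be dropped from Theorem 4.3. For $\nu=\sum_{i\ge1}2^{-i}\delta_{T2^{-i}}$, the mass $M(t)$ is comparable to $t$, so the series converges. Yet $\mu$ is thin by Remark 4.5. We have not decided the case of irregular measures that are neither thin nor thick.

– The criterion concerns all kernels at once. A particular kernel may give a controllable system even when $\mu$ is thick, as constant kernels do for the Lebesgue measure [17]. Null controllability is not addressed here.

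– For the superlinear nonlinearities admitted in [6], the state is bounded. The linearized equation therefore has the form (2.1) with bounded coefficients. By Lemma 2.1 and Theorem 2.4, the derivative of $u\mapsto y_u(T)$ has dense range at every control whenever $\mu$ is thin.

– A linear memory $k(x,t,s)\,ds$ with $|k|\le Ce^{-c/(T-t)}$, as in [16], has a bounded kernel with respect to $d\mu=e^{-c/(T-s)}ds$, because $s\le t$. Lemma 2.1 and Theorem 2.4 thus give approximate controllability for every $c>0$ and every nonempty open $\omega$. No relation between $c$ and the geometry is required.

## References

[1] B. Allal and G. Fragnelli, Null controllability of degenerate parabolic equation with memory. *Math. Methods Appl. Sci.* **44** (2021) 9163–9190.

[2] V. Barbu and M. Iannelli, Controllability of the heat equation with memory. *Differ. Integral Equ.* **13** (2000) 1393–1412.

[3] A.E. Bashirov and N.I. Mahmudov, On concepts of controllability for deterministic and stochastic systems. *SIAM J. Control Optim.* **37** (1999) 1808–1821.

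[4] A.L. Bukhgeim and M.V. Klibanov, Global uniqueness of a class of multidimensional inverse problems. *Soviet Math. Dokl.* **24** (1981) 244–247.

[5] D. Cardona, S.E. Chorfi, F. Et-tahri and L. Maniar, Controllability of nonlocal partial differential equations. Preprint arXiv:2610.38933 (2026).

[6] E. Casas and J. Yong, Optimal control of a parabolic equation with memory. *ESAIM: COCV* **29** (2023) 23.

[7] R.A. DeVore and G.G. Lorentz, Constructive Approximation. Springer-Verlag, Berlin (1993).

[8] C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh Sect. A* **125** (1995) 31–61.

[9] S. Guerrero and O.Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory. *ESAIM: COCV* **19** (2013) 288–300.

[10] A. Halanay and L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory. *J. Math. Anal. Appl.* **425** (2015) 194–211.

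[11] B.F. Jones, Jr., A fundamental solution for the heat equation which is supported in a strip. *J. Math. Anal. Appl.* **60** (1977) 314–324.

[12] R. Lavanya and K. Balachandran, Null controllability of nonlinear heat equations with memory effects. *Nonlinear Anal. Hybrid Syst.* **3** (2009) 163–175.

[13] A. Pliś, On non-uniqueness in Cauchy problem for an elliptic second order differential equation. *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.* **11** (1963) 95–100.

[14] J.-C. Saut and B. Scheurer, Unique continuation for some evolution equations. *J. Differ. Equ.* **66** (1987) 118–139.

[15] D.A. Souza and R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory. Preprint arXiv:2612.26463 (2026).

[16] Q. Tao and H. Gao, On the null controllability of heat equation with memory. *J. Math. Anal. Appl.* **440** (2016) 1–13.

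[17] X. Zhou and H. Gao, Interior approximate and null controllability of the heat equation with memory. *Comput. Math. Appl.* **67** (2014) 602–613.
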